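# Packing Trucks into Narrow Roads: An $O(\log\log m)$-Approximation for Limited Supply Highway with Arbitrary Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *non-uniform demand limited supply highway* problem we are given a path with edge capacities and $m$ drivers, each with a subpath, a budget and a demand. We have to price the edges and admit drivers who can afford their subpaths and whose demands fit into the capacities. The goal is to maximize the collected tolls. Grandoni and Wiese [ESA'19] gave PTASs for unit demands and for uniform budgets, and asked for a PTAS in general. To our knowledge, the best polynomial-time ratio has remained the folklore $O(\log m)$.

We give a randomized polynomial-time $O(\log\log m)$-approximation for arbitrary demands, capacities and budgets. We also show that no constant ratio is possible in polynomial time, assuming that Label Cover with arbitrarily small constant soundness requires exponential time. This assumption is not known to follow from ETH or Gap-ETH, and the hard instances have exponentially large capacities, encoded in binary.

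**Keywords and phrases** approximation algorithms, pricing, highway problem, unsplittable flow, multiplicative weights

## 1 Introduction

An instance of *NuLs-Highway* consists of a path with $n$ edges, an integer capacity $u_e$ for each edge $e$, and a set $D$ of $m$ drivers. Driver $i$ has a subpath $P_i$, a budget $B_i$ and an integer demand $d_i$. A solution consists of prices $p_e\ge0$ and a set $S\subseteq D$ such that:

- every $i\in S$ can afford her path, that is, $p(P_i):=\sum_{e\in P_i}p_e\le B_i$;
- $S$ is *feasible*, that is, $\sum_{i\in S:e\in P_i}d_i\le u_e$ for every edge $e$.

The profit is $\sum_{i\in S}p(P_i)$. The problem models the sale of a resource, such as bandwidth over time, to clients who need different amounts of it.

Two classical problems meet here. Without capacities we get the Highway problem, which has a PTAS [13]. For fixed prices we get Unsplittable Flow on a Path (UFP), which also has a PTAS [12]. Grandoni and Wiese [14] studied the combination. They obtained PTASs for unit demands and for uniform budgets, and a QPTAS for quasi-polynomially bounded capacities. For the general case they recorded an $O(\log m)$-approximation and asked whether a PTAS exists [14, Question 2].

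### 1.1 Our Results and Technique

Our main result improves the approximation ratio exponentially (see Section 2).

▶ **Theorem 1.** *There is a randomized polynomial-time algorithm for NuLs-Highway that always returns a solution, and whose expected profit is $\Omega(\mathrm{opt}/\log\log m)$.*

We start from the decomposition of [13], which splits the path recursively into cells of equal price and has $k=O(\log m)$ levels. For unit demands, [14] summarizes in one number the capacity that long drivers take from a cell. We do not summarize it at all. Instead, each cell passes *penalties* to its subproblems and adjusts them by multiplicative weights. It ends up with a distribution over solutions whose expected loads are bounded.

Penalties destroy memoization, since each call to a cell has its own objective. Our first ingredient is that a cell can be split almost optimally with only $k^{O(1)}$ recursive calls, although it has polynomially many splits. We can therefore carry penalties through $k/\log k$ levels in polynomial time, and we have to forget them only $O(\log k)$ times.

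The resulting loads have exponential tails. A union bound over all edges would still lose a logarithmic factor. Our second ingredient avoids it. We group the drivers into bundles whose total possible profit is $O(k^2)\cdot\mathrm{opt}$, and we charge overloads to bundles. A failure probability of $O(k^{-3})$ is then affordable, which costs only $O(\log k)$ in the load. The two losses of $O(\log k)$ add up instead of multiplying.

#### A conditional lower bound

A *Label Cover* instance is a bipartite graph in which each edge carries a map from the labels of its left endpoint to the labels of its right endpoint. Its value is the largest fraction of these maps that a labeling of the vertices can respect. It has size at most $N$ if it has at most $N$ vertices and at most $N$ edges.

▶ **Hypothesis 2.** *For every $\delta>0$ there are constants $q$ and $c>0$ such that no randomized algorithm with running time $O(2^{cN})$ distinguishes value $1$ from value at most $\delta$, on Label Cover instances of size at most $N$ with at most $q$ labels per vertex.*

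Under randomized ETH, the same statement with time $2^{N/(\log N)^{O_\delta(1)}}$ follows from the PCP of Bafna, Minzer and Vyas [2]. Hypothesis 2 removes the polylogarithmic factor, as Gap-ETH does for soundness close to $1$. Under this hypothesis the question of [14] has a strongly negative answer (see Section 3).

▶ **Theorem 3.** *Under Hypothesis 2, NuLs-Highway with binary-encoded demands and capacities has no polynomial-time constant-factor approximation, even a randomized one.*

The gap between the two theorems remains open.

### 1.2 Other Related Work

Highway is strongly NP-hard [9], and its generalization to trees has an $O(\log n/\log\log n)$-approximation [10]. Logarithmic ratios are known for limited supply with envy-freeness and uniform capacities [7], and for limited supply with subadditive valuations [8].

Bounding expected loads conditionally on each node of a decision tree goes back to work on Group Steiner Tree [11]. Bamas, Li and Rohwedder [3] use this idea to add packing constraints to general dynamic programs. They violate the constraints by a factor $n^\epsilon\,\mathrm{polylog}\,n$ in time $n^{O(1/\epsilon)}$.

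From the UFP literature we use the split into small and large demands and the rectangles of [5], the partition into intersecting instances of [4], and rounding with alteration as in [6]. Binary search over monotone value functions appears, for example, in [15]. Our line tests adapt the observation of [14] that short drivers can be charged to the price of the interval containing them.

### 1.3 Preliminaries

We number the edges $1,\dots,n$, write $P_i=[s_i,t_i]$, and add unused edges $0$ and $n+1$. After merging consecutive edges used by the same drivers, we have $n\le2m$.

Let $\bar u_i=\min_{e\in P_i}u_e$. We assume $1\le d_i\le\bar u_i$. To remove zero demands, multiply all demands and capacities by $m+1$, raise the zero demands to $1$, and add $m$ to each capacity.

Since $\mathrm{opt}\ge\max_jB_j$, discarding the drivers with $B_i<\max_jB_j/(2m)$ loses at most a factor $2$. After scaling, $1\le B_i\le2m$. The *level* of driver $i$ is $\ell(i)=\lfloor\log_4B_i\rfloor$ and her *weight* is $w_i=4^{\ell(i)}$. We set $k=\lceil\log_2m\rceil+3$, so all levels are smaller than $k$.

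Driver $i$ is *small* if $d_i\le\bar u_i/8$ and *large* otherwise. We solve the two cases separately and lose another factor $2$. From now on all drivers are of one kind, and opt refers to this instance.

Each driver gets a set $J_i$ of *heights*, a *size* $\sigma_i$, and a rectangle $R_i=P_i\times J_i$:

- If $i$ is small, let $h=\lfloor\log_2\bar u_i\rfloor$, $J_i=\{h\}$ and $\sigma_i=d_i/2^{h-1}<1/2$.
- If $i$ is large, let $J_i=\{\bar u_i-d_i+1,\dots,\bar u_i\}$ and $\sigma_i=1$.

The *load* of a vector $x\in[0,1]^D$ at a point $(e,h)$ is $\sum_{i:(e,h)\in R_i}\sigma_ix_i$. We identify sets with their indicator vectors.

▶ **Lemma 4.** *A feasible set has load at most $16$ everywhere. A set with load at most $1$ everywhere is feasible.*

*Proof.* Consider the drivers of a feasible set whose rectangles contain $(e,h)$, and fix for each an edge of capacity $\bar u_i$ on her path. Take those whose fixed edge is $e$ or lies to its left. They all use the fixed edge nearest to $e$, say that of driver $j$. If they are small, their total demand is below $2^{h+1}$, so their load is below $4$. If they are large, those other than $j$ have total demand at most $\bar u_j-d_j<h$, and each has demand above $h/8$. So there are at most $8$ of them including $j$. The right side is symmetric.

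Now suppose that the load is at most $1$. Small drivers use at most $\sum_{h:2^h\le u_e}2^{h-1}<u_e$ units of edge $e$. For the large drivers using $e$, the sets $J_i$ are disjoint subsets of $\{1,\dots,u_e\}$ with $|J_i|=d_i$. ◀

▶ **Lemma 5** (Multiplicative weights, see [1])**.** *In each of $T$ rounds we choose a distribution $\lambda^t$ over $F$ experts and then see gains $g^t\in[0,k]^F$. For $T=O(k^2\epsilon^{-2}\log F)$, an efficient deterministic rule ensures $\frac1T\sum_t\lambda^t\cdot g^t\ge\max_f\frac1T\sum_tg^t_f-\epsilon$.*

## 2 An $O(\log\log m)$-Approximation for NuLs-Highway

### 2.1 Bundles

The *rank* of an edge $e\ge1$ is the largest $r$ such that $2^r$ divides $e$. Between two edges of equal rank there is one of higher rank. Hence $P_i$ has a unique edge $z_i$ of maximum rank, called its *anchor*.

We also fix a height $h_i\in J_i$. For small drivers there is only one choice. For large drivers we process each set of drivers with equal level and anchor greedily. We pick an unprocessed driver $j$ with minimum $\bar u_j$, called a *leader*, and set $h_i=\bar u_j$ for all unprocessed $i$ in the set with $\bar u_j\in J_i$. The leaders of one set have disjoint sets of heights.

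A *bundle* $\beta$ is a maximal set of drivers with the same triple $(\ell(i),z_i,h_i)=:(\ell_\beta,z_\beta,h_\beta)$. Let $\nu_\beta\ge1$ be the largest number of its drivers with total size at most $1$. Let $\mu_\beta=33\,\nu_\beta4^{\ell_\beta}$.

▶ **Lemma 6.** *We have $\sum_\beta\mu_\beta\le33k^2\,\mathrm{opt}$. Moreover, if $x\in[0,1]^D$ satisfies $\sum_{i\in\beta}\sigma_ix_i\le16$, then $\sum_{i\in\beta}w_ix_i\le\mu_\beta$.*

*Proof.* Fix a level $\ell$ and a rank $r$. Put price $4^\ell$ on the edges of rank $r$ and price $0$ elsewhere. From each bundle of level $\ell$ whose anchor has rank $r$, select $\nu_\beta$ drivers of total size at most $1$. In the large case, select the leader.

Selected drivers with different anchors have disjoint paths. Those with the same anchor but from different bundles have disjoint heights. So the selection is feasible by Lemma 4, and each selected driver pays $4^\ell\le B_i$. Summing over the at most $k^2$ pairs $(\ell,r)$ gives the first claim.

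Apart from the $\nu_\beta$ smallest, all drivers of $\beta$ have size above $1/(\nu_\beta+1)$. Hence $\sum_{i\in\beta}x_i\le\nu_\beta+16(\nu_\beta+1)\le33\nu_\beta$. ◀

Below we use only Lemma 6 and the fact that $(z_i,h_i)\in R_i$. Both remain true if we mirror the instance and keep the bundles. We run the algorithm on both orientations.

### 2.2 Hierarchical decomposition

A *cell* is a triple $C=(\ell,a,b)$ with level $-1\le\ell\le k$ and edges $0\le a\le b\le n+1$. Its *interior* consists of the edges strictly between $a$ and $b$. We let $\mu(C)=\mu(a,b)$ be the sum of $\mu_\beta$ over the bundles anchored in the interior. The *root* is $(k,0,n+1)$.

A *plan* for $C$ is defined recursively. If $\ell=-1$, it puts one *token* on edge $a$. Otherwise it consists of:

1. cuts $a=c_0\le c_1\le c_2\le c_3\le c_4=b$;
2. a plan for each of the four children $(\ell-1,c_{j-1},c_j)$;
3. a *local vector* in $[0,1]^D$ with load at most $16$ everywhere, supported on drivers $i$ with
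$$\ell(i)=\ell,\qquad a<s_i,\qquad z_i\le c_2,\qquad c_3\le t_i<b.\tag{1}$$

The *vector* $x$ of a plan is the sum of all local vectors in it. The plan is *feasible* if $x$ is the indicator vector of a feasible set. If $x_i>0$, the *cell of $i$* is the cell whose local vector uses $i$. It is unique, because the cells of one level have disjoint interiors.

▶ **Lemma 7.** *Every plan for $C$, with vector $x$, has the following properties.*

- *(a) If $x_i>0$, then $P_i$ contains the cut $c_2$ of her cell and carries between $w_i$ and $4w_i$ tokens.*
- *(b) The drivers of any one level have load at most $16$ everywhere.*
- *(c) Each bundle $\beta$ contributes at most $\mu_\beta$ to $w\cdot x$, and $w\cdot x\le\mu(C)$.*
- *(d) If $x_i,x_j>0$, $\ell(i)<\ell(j)$ and $P_i\cap P_j\ne\emptyset$, then the cell of $i$ is a descendant of the cell of $j$, and $P_j$ contains $s_i$ or $t_i$.*

*Proof.* A cell $(\ell,a,b)$ of the plan places its $4^{\ell+1}$ tokens in $[a,b]$, and no other token lies in its interior. By (1), $P_i$ lies in the interior of her cell and contains $[c_2,c_3]$. This gives (a).

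Property (b) follows from the disjointness of the interiors, and (c) follows from (b) and Lemma 6.

In (d) the two interiors intersect, so $P_i$ lies in the interior of a child of the cell of $j$. Thus $P_i$ misses the cut $c_2$ of that cell, which lies on $P_j$. ◀

We turn a plan into prices by charging $1/4$ per token. By (a), every driver with $x_i>0$ then pays between $w_i/4$ and $w_i\le B_i$.

### 2.3 A Structured Solution

▶ **Lemma 8.** *In one of the two orientations, the root has a feasible plan with $w\cdot x\ge\mathrm{opt}/3072$.*

*Proof.* Take an optimal solution. We may assume that all its prices are at most $2m$. At least half of its profit comes from drivers who pay at least $B_i/2$, since otherwise doubling the prices would give a better solution (cf. [14, Lemma 12]). These drivers have $p(P_i)/w_i\in[1/2,4)$.

Twelve ranges of the form $[\rho,6\rho/5]$ with $\rho\ge 1/2$ cover this interval. We keep the most profitable range and multiply the prices by $5/(2\rho)\le5$. This gives a feasible set $S$ with $w(S)\ge\mathrm{opt}/96$ and $\frac52w_i\le p(P_i)\le3w_i$ for all $i\in S$. By choosing the orientation and losing a factor $2$, we also get $p([z_i,t_i])\ge\frac54w_i$ for all $i\in S$. The total price is at most $20m^2<4^k$.

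Lay out the edges $1,\dots,n$ on the real line as consecutive half-open segments of lengths $p_e$, starting at a uniformly random point of $(0,4^k)$. Edge $0$ covers everything before them, and edge $n+1$ everything after them. Let $\psi(v)$ be the edge covering the point $v$. Splitting $[0,4^{k+1}]$ recursively into quarters and applying $\psi$ defines the cuts of a plan for the root.

Let $\tau$ be the point where the segments of $P_i$ end, for $i\in S$. With probability $1/16$ there is a multiple $v$ of $4w_i$ with $v+3w_i<\tau<v+\frac{13}4w_i$. In that case the segment of $s_i$ starts after $v$, and the segment of $z_i$ starts before $v+2w_i$. Therefore
$$\psi(v)<s_i,\qquad z_i\le\psi(v+2w_i),\qquad\psi(v+3w_i)\le t_i<\psi(v+4w_i),$$
which is (1). We select all such drivers. The local vectors are valid by Lemma 4, and the expected selected weight is at least $\mathrm{opt}/3072$. ◀

### 2.4 Dynamic program with penalties

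We split the levels $0,\dots,k$ into $K=O(\log k)$ *epochs*, each consisting of at most $\lceil k/\log_2k\rceil$ consecutive levels. For a cell $C=(\ell,a,b)$ with $\ell\ge0$, let $D_C$ be the set of drivers whose level is at most $\ell$ and lies in the epoch of $\ell$. The *tests* of $C$ are the linear functions
$$\frac1{16}\sum_{i\in D_C:\,(e,h)\in R_i}\sigma_ix_i\qquad\text{and}\qquad\frac1{16\cdot4^{\ell+1}}\sum_{i\in D_C:\,h\in J_i}\sigma_iw_ix_i,$$
for all edges $e$ and heights $h$. We call them *point tests* and *line tests*. There are only $O(m^2)$ distinct tests.

By Lemma 7(a), the sum in a line test is at most the sum, over the $4^{\ell+1}$ tokens, of the load at the token's edge and height $h$. So Lemma 4 shows that every test is at most $1$ on a feasible plan for $C$. Lemma 7(b) shows that every test is at most $k$ on any plan for $C$.

A *branch* for $C$ consists of cuts, a local vector as above, and a strategy for each child. A *strategy* for $C$ is a distribution over branches. At level $-1$ there is only the trivial strategy. Sampling branches independently from the top down gives a random plan. Its expected vector is the *mean* of the strategy or branch.

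A strategy for $C$ is *safe* if every test of $C$ is at most $3$ on its mean, and all strategies in its branches are safe. The trivial strategy is safe.

For a vector $y\le w$, possibly with negative entries, let $V(C,y)$ be the maximum of $y\cdot x$ over the feasible plans for $C$. We have $0\le V(C,y)\le\mu(C)$. Enlarging $[a,b]$ does not decrease $V$, since we can stretch the first and last cell of each level and keep all other cuts.

Let $\epsilon=2^{-21}k^{-3}$ and $\epsilon_\ell=5(\ell+1)\epsilon\le1$.

▶ **Lemma 9.** *There is a deterministic procedure $\mathrm{solve}(C,y)$ that, for $C=(\ell,a,b)$ and $y\le w$, returns a safe strategy whose mean $\bar x$ satisfies*
$$y\cdot\bar x\ge V(C,y)-\epsilon_\ell\,\mu(C).$$
*It makes $k^{O(1)}$ recursive calls on cells of level $\ell-1$, with vectors that differ from $y$ only on $D_C$.*

*Proof.* We use induction on $\ell$, where $\ell=-1$ is trivial. Let $M=\mu(C)$. If $M=0$, no driver lies in the interior, and we return any plan. So let $M>0$.

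**Step 1: finding one branch.** We describe a procedure $\mathrm{split}(C,y)$. It returns a branch whose four strategies are safe and whose mean $x$ satisfies
$$y\cdot x\ge V(C,y)-(\epsilon_{\ell-1}+4\epsilon)M.\tag{2}$$
It uses four tools.

- For $c\le c'$, let $U(c,c')=y\cdot\bar x'+\epsilon_{\ell-1}\mu(c,c')$, where $\bar x'$ is the mean returned by $\mathrm{solve}((\ell-1,c,c'),y)$. By induction, $U(c,c')\ge V((\ell-1,c,c'),y)$.
- Let $\Lambda(g,c)$ be the maximum of $y\cdot x$ over the local vectors allowed by the cuts $c_2=g$ and $c_3=c$. This is a linear program. Its value is non-increasing in $c$, and its solutions remain valid when $c_2$ increases.
- Group the edges $c\in[a,b]$ by the value of $\lfloor\mu(a,\min\{c+1,b\})/(\epsilon M)\rfloor$. Let $\Gamma$ contain the first edge of each group. Then $|\Gamma|\le1/\epsilon+1$.
- A *search* for a function $\varphi$ with target $\theta$ on $[c,c']$ fails if $\varphi(c)<\theta$. Otherwise, bisection finds an $e$ with $\varphi(e)\ge\theta$ such that $e=c'$ or $\varphi(e+1)<\theta$. This takes $O(k)$ evaluations and does not require $\varphi$ to be monotone. If $\varphi\ge\theta$ on all of $[c,c^*]\subseteq[c,c']$, then $e\ge c^*$.

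For each $g\in\Gamma$ and all $\theta_2,\theta_3,\theta_4\in\{0,\epsilon M,2\epsilon M,\dots,M\}$ we run three searches:

1. find $c_3\in[g,b]$ for the function $c\mapsto\Lambda(g,c)+U(c,b)$ with target $\theta_4$;
2. find $c_2\in[g,c_3]$ for the function $c\mapsto U(c,c_3)$ with target $\theta_3$;
3. find $c_1\in[a,c_2]$ for the function $c\mapsto U(c,c_2)$ with target $\theta_2$.

If none fails, we form a branch from these cuts, a local vector attaining $\Lambda(g,c_3)$, and the strategies returned by solve for the children. We return the branch that maximizes $y\cdot x$.

To prove (2), take a plan attaining $V(C,y)$, with cuts $c_j^*$. It uses no driver with $y_i<0$. Let $v_0$ be the value of its local vector and $v_1,\dots,v_4$ the values of its four subplans.

Let $g\in\Gamma$ be the first edge in the group of $c_2^*$. Dropping from the local vector the drivers anchored in $(g,c_2^*]$ costs at most $\epsilon M$, by Lemma 7(c) and $y\le w$. Hence $\Lambda(g,c_3^*)\ge v_0':=\max\{0,v_0-\epsilon M\}$. Let $\theta_2,\theta_3,\theta_4$ be the numbers $v_2$, $v_3$, $v_0'+v_4$, rounded down to multiples of $\epsilon M$.

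By the monotonicity of $V$ and $\Lambda$, the first function is at least $\theta_4$ on $[g,c_3^*]$. So $c_3\ge c_3^*$. Then the second function is at least $\theta_3$ on $[g,c_2^*]$, so $c_2\ge c_2^*$. In the same way $c_1\ge c_1^*$, and thus $U(a,c_1)\ge v_1$. Altogether,
$$\Lambda(g,c_3)+\sum_{j=1}^4U(c_{j-1},c_j)\ge V(C,y)-4\epsilon M.$$
Since $\sum_j\mu(c_{j-1},c_j)\le M$, inequality (2) follows.

**Step 2: mixing branches.** We apply Lemma 5. The experts are the tests of $C$ and the constant function $1$. In round $t$ we define $y^t\le y$ by
$$y^t\cdot x=y\cdot x-M\sum_{\text{tests }f}\lambda_f^t\,f(x).$$
We call $\mathrm{split}(C,y^t)$, obtain a branch with mean $x^t$, and give expert $f$ the gain $f(x^t)\in[0,k]$. After $T=k^{O(1)}$ rounds we return the uniform distribution over the $T$ branches.

Let $x^*$ attain $V(C,y)$. By (2), $y^t\cdot x^t\ge y^t\cdot x^*-(\epsilon_{\ell-1}+4\epsilon)M$. Every expert has $f(x^*)\le1$. Hence, with the sum now over all experts,
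$$y\cdot x^t-M\Big(\sum_f\lambda_f^tf(x^t)-1\Big)\ge V(C,y)-(\epsilon_{\ell-1}+4\epsilon)M.$$
Averaging over $t$ and using Lemma 5 gives
$$y\cdot\bar x-M\big(\max_ff(\bar x)-1\big)\ge V(C,y)-\epsilon_\ell M.$$
The maximum is at least $1$, which gives the claimed value. Also $y\cdot\bar x\le M$, $V(C,y)\ge0$ and $\epsilon_\ell\le1$, so the maximum is at most $3$. Thus the strategy is safe. ◀

▶ **Lemma 10.** *For the orientation of Lemma 8, we can compute in polynomial time a safe strategy for the root whose mean has weight $W:=w\cdot\bar x\ge\mathrm{opt}/6144$.*

*Proof.* We call $\mathrm{solve}(\text{root},w)$. By Lemmas 6, 8 and 9,
$$W\ge\mathrm{opt}/3072-33k^2\epsilon_k\,\mathrm{opt}\ge\mathrm{opt}/6144.$$

A call of level $\ell$ depends only on the entries of $y$ of level at most $\ell$, and it changes only entries of its own epoch. So at the top level of an epoch, all relevant entries equal those of $w$. We store the results of these calls in a table with $O(n^2K)$ cells, which we fill from the lowest epoch upwards. Strategies refer to table entries by pointers.

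The recursion for one entry stops at the next epoch. It therefore makes $(k^{O(1)})^{\lceil k/\log_2k\rceil}=2^{O(k)}=m^{O(1)}$ calls. If we take vertex solutions of the linear programs and use the rational update rule in Lemma 5, all numbers have polynomial length. ◀

### 2.5 Rounding

▶ **Lemma 11.** *Let $X$ be the vector of a plan sampled from a safe strategy for a cell of level $\ell$. For every edge $e$ and height $h$:*

- *(a) the load $L$ of $X$ at $(e,h)$ satisfies $\mathbb E[2^{L/208}]\le4^K$;*
- *(b) $\mathbb E\big[\sum_{i:h\in J_i}\sigma_iw_iX_i\big]\le48K\cdot4^{\ell+1}$.*

*Proof.* (a) The cells with $e$ in their interior form a chain. We reveal their branches from the top down. Each adds at most $1$ to $L/16$. By the point tests, at any moment the conditional expectation of what the rest of the current epoch adds is at most $3$.

Cut an epoch into phases, where a phase is completed as soon as it has added more than $12$. Each phase adds at most $13$. By Markov's inequality, it is completed with conditional probability at most $1/4$. So the contribution $L'$ of one epoch to $L$ satisfies
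$$\mathbb E[2^{L'/208}]\le\sum_{j\ge0}2^{j+1}4^{-j}=4,$$
conditionally on all earlier epochs. Multiplying over the epochs gives (a).

(b) In each epoch, the topmost cells of the plan have $4^{\ell+1}$ tokens in total. We apply their line tests and sum over the epochs. ◀

Let $\zeta=2^{-25}k^{-3}$. We choose $\gamma=O(\log k)$ with $\gamma\ge1536K$ and $208\cdot4^K2^{-\gamma/208}\le\zeta$. Then Lemma 11(a) gives
$$\Pr[L>\gamma]\le\zeta\qquad\text{and}\qquad\mathbb E[(L-\gamma)^+]\le\zeta.\tag{3}$$
Lemmas 6 and 10 give
$$32k\zeta\sum_\beta\mu_\beta\le W/4.\tag{4}$$

We now sample a plan from the strategy of Lemma 10 and fix the prices given by its tokens. Let $X$ be its vector. We consider only drivers with $X_i>0$, and we call $\sigma_iX_i$ the *mass* of $i$. The mass of a pair of drivers is the product of their masses.

Let $L_j(e,h)$ be the load at $(e,h)$ of the drivers with level below $\ell(j)$. Given all choices at levels $\ell(j)$ and above, $X_j$ is fixed, and $L_j(e,h)$ is either zero or generated by one safe strategy. So (3) holds conditionally for $L_j(e,h)$.

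▶ **Lemma 12.** *If the drivers are small, we can select a feasible set of drivers with $X_i>0$ whose expected weight is $\Omega(W/\gamma)$.*

*Proof.* Call $i$ *good* if the load of $X$ at $(z_i,h_i)$ and the loads $L_i(s_i,h_i)$ and $L_i(t_i,h_i)$ are all at most $\gamma$. The first condition concerns one fixed point per bundle. By (3) and Lemma 7(c), the other drivers contribute at most $\zeta\sum_\beta\mu_\beta+2\zeta W\le W/2$ to $\mathbb E[w\cdot X]$.

Let $A$ be the mass of the good drivers whose rectangles contain a given point. We bound the mass $A^2$ of their ordered pairs. Pairs of equal level have mass at most $16A$. Pairs with $\ell(i)<\ell(j)$ are of two kinds.

- $P_i$ contains $s_j$ or $t_j$. Since $j$ is good, these pairs have mass at most $2\gamma A$.
- $P_i\subseteq P_j$, and hence $(z_i,h_i)\in R_j$. Since $i$ is good, these pairs have mass at most $\gamma A$.

Thus $A^2\le(16+6\gamma)A$, and $A\le7\gamma$.

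Sample each good driver independently with probability $X_i/(28\gamma)$. Keep a sampled driver $i$ if the other sampled drivers have load at most $1/2$ at $(s_i,h_i)$. By Markov's inequality this happens with probability at least $1/2$.

Among the kept drivers whose rectangles contain a given point, consider one with the largest $s_i$. All the others contain $(s_i,h_i)$, and $\sigma_i<1/2$. So the load is at most $1$, and Lemma 4 applies. ◀

▶ **Lemma 13.** *The same holds if the drivers are large.*

*Proof.* Suppose $\ell(i)<\ell(j)$ and $R_i\cap R_j\ne\emptyset$. We say that $i$ *cuts* $j$ if $J_i$ contains the smallest or the largest height of $J_j$. Otherwise $i$ *enters* $j$. In that case $J_i\subseteq J_j$ and $\bar u_i<\bar u_j$. Then $P_i\not\subseteq P_j$, so $P_i$ contains $s_j$ or $t_j$.

For a bundle $\beta$ define
$$Y_\beta=\sum_jX_j\Big((L_j(s_j,h_\beta)-\gamma)^++(L_j(t_j,h_\beta)-\gamma)^+\Big).$$
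The sum is over the drivers $j$ with $h_\beta\in J_j$ whose cell has $z_\beta$ in its interior. On each level these drivers belong to one cell and contain its point $(c_2,h_\beta)$, so their mass is at most $16$. By (3), $\mathbb E[Y_\beta]\le32k\zeta$.

Call $i$ *good* if her bundle has $Y_\beta<1$ and the drivers that she cuts have mass at most $\gamma$. By (4), Lemma 7(c) and Markov's inequality, the drivers violating the first condition contribute at most $W/4$ to $\mathbb E[w\cdot X]$.

For the second condition, we apply Lemma 11(b) to the four children of the cell of $j$ and the two extreme heights of $J_j$. This gives
$$\mathbb E\Big[\sum_{(i,j):\ i\text{ cuts }j}w_iX_iX_j\Big]\le384K\cdot\mathbb E\Big[\sum_jw_jX_j\Big]=384KW.$$
So the drivers violating the second condition contribute at most $384KW/\gamma\le W/4$.

Fix a good driver $i$ with bundle $\beta$, and fix $e\in\{s_i,t_i\}$. Let $Z$ be the set of good drivers that $i$ enters and that use $e$, and let $A$ be their mass. All their rectangles contain $(e,h_\beta)$. By Lemma 7(d), all of them appear in the sum $Y_\beta$. We again count pairs within $Z$.

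- Ordered pairs of equal level have mass at most $16A$.
- Pairs in which $j'$ cuts $j$ have mass at most $\gamma A$, since $j'$ is good.
- If $j'$ enters $j$, then $R_{j'}$ contains $(s_j,h_\beta)$ or $(t_j,h_\beta)$. These pairs have mass at most $2\gamma A+Y_\beta$.

Thus $A^2\le(16+6\gamma)A+2$, and $A\le7\gamma$. By Lemma 7(d), every driver that $i$ enters uses $s_i$ or $t_i$. So the good drivers of higher level whose rectangles meet $R_i$ have mass at most $15\gamma$.

These drivers are *rivals* of $i$. The other good drivers of her cell whose rectangles contain $(c_2,\bar u_i)$ are also her rivals. In total her rivals have mass at most $15\gamma+16\le16\gamma$. If the rectangles of two good drivers meet, then one of them is a rival of the other.

Sample each good driver independently with probability $X_i/(32\gamma)$, and keep her if no rival is sampled. A sampled driver is kept with probability at least $1/2$. The kept rectangles are disjoint, so Lemma 4 applies. ◀

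Every selected driver can afford her path and pays at least $w_i/4$. Since $\gamma=O(\log\log m)$, Theorem 1 follows from Lemmas 10, 12 and 13.

## 3 Conditional Hardness of Constant-Factor Approximation

In this section we prove Theorem 3. The notation is independent of Section 2.

Let $g$ be a large power of $2$ and let $\epsilon>0$ be a small constant. Consider a Label Cover instance as in Hypothesis 2, with $\delta=1/g$. By duplicating left labels and adding unused right labels, we assume that each vertex has exactly $q$ labels, where $q$ is a power of $2$.

We build an instance with $g$ nested layers of drivers. A good labeling lets us collect from all layers. Without one, most drivers that pay well displace half of the inner layers next to them.

### 3.1 Queries

Let $r=qg^2$. Pick a random edge, and then $r$ independent random edges at its left endpoint. We call the outcome a *query*. It has $r$ *positions*, each holding a right vertex. Each of the $q$ left labels gives an *answer*, which assigns the projected label to every position. The *score* of a labeling of the right vertices on a query is the largest fraction of positions on which it agrees with a single answer.

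We use twice the following fact. If $\mathbb E[((Z_j-\theta)^+)^2]\le\sigma^2$ for $j=1,\dots,F$, then
$$\mathbb E[\max_jZ_j]\le\theta+\sigma\sqrt F.\tag{5}$$

If the value is $1$, some labeling has score $1$ on all queries. If the value is at most $1/g$, we apply (5) at each left vertex and find that every labeling has expected score at most $1/g+\sqrt{q/r}=2/g$.

A query has probability $\pi\ge N^{-r}$. We take $\lceil N^r\pi\rceil$ copies of it and from now on use the uniform distribution on the copies. The expected score is then at most $4/g$.

We next define a tree $H$ with nodes at depths $1,\dots,g$. Let $Q_t$ be the number of nodes at depth $t$, with $Q_1=1$.

A *$t$-query* is a concatenation of $g^2Q_t$ queries, and has $r_t=rg^2Q_t$ positions. We partition the right vertices into *$t$-groups* of $s_t=\lceil g^2Q_t/\epsilon\rceil$ vertices, adding dummy vertices so that there are exactly $\lceil N/s_t\rceil$ groups. A *value* of a group is a labeling of it. We number the values $1,\dots,A_t$, where $A_t=q^{s_t}$.

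A *full answer* to a $t$-query chooses an answer to each of its queries. For each position it also chooses a value of the group of that position's vertex, consistent with the answer at that position. All $t$-queries have the same number of full answers, and we number them. A node at depth $t<g$ has one child for each of these numbers.

This defines $H$. Its total number $Q$ of nodes does not depend on $N$, and all $r_t$ are powers of $2$.

### 3.2 The instance

**Stations.** A *station* $a$ assigns a $t$-query $a_\eta$ to each node $\eta$ of depth $t$, for all $t$. There are $\Sigma=N^{O(1)}$ stations. We place them along the path in lexicographic order, taking the nodes in preorder. An *$\eta$-district* is a maximal set of stations that agree on all nodes before $\eta$ in preorder. Its stations are consecutive.

**Zones.** After the last station of each $\eta$-district we place a *zone*. If $\eta$ has depth $t$, the zone has an edge $(v,z,j)$ for each $t$-group $v$, value $z$ and $j\in\{1,\dots,g\}$, in lexicographic order. Zones that follow the same station appear in reverse preorder of their nodes.

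**Budgets.** Let $\Delta=N^{O(1)}$ be a power of $2$ with $\Delta\ge\max\{2Q\Sigma,\,2gr_g\}$. Node $\eta$ gets budgets $B(\eta,v,j)$. They are consecutive powers of $2$, increasing in the lexicographic order of $(v,j)$. We assign them to the nodes in postorder, starting from $2$ and leaving a factor $\Delta$ between successive nodes. The largest budget is $2^k$, where
$$k\le\sum_tQ_t\,g\lceil N/s_t\rceil+Q\log_2\Delta\le\epsilon N+O(\log N).$$

**Towers.** The edges inside stations are called *units*. Each station $a$ consists of $k$ consecutive copies of $\mathrm{tower}(\text{root},W_0)$, where $W_0=\Delta2^k$. We call them *root towers*.

For a node $\eta$ of depth $t$, $\mathrm{tower}(\eta,W)$ is a sequence of *columns*. Consider a position $i$ of $a_\eta$ whose vertex lies in group $v$, and an index $j\in\{1,\dots,g\}$. For this pair the tower has $W/(gr_tB)$ columns of budget $B=B(\eta,v,j)$. From left to right, such a column consists of
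$$L_1,\dots,L_{A_t},\quad\text{one unit},\quad U_1,\dots,U_{A_t}.$$
For each child $\eta'$ of $\eta$ whose full answer gives the value $z$ to position $i$, we put one copy of $\mathrm{tower}(\eta',B/2)$ into $L_z$ and one into $U_z$. The compartments $L_z$ and $U_z$ contain nothing else.

By the choice of $\Delta$, all numbers of columns are integers. In a root tower, the columns of each node have total budget $W_0$, split evenly among the pairs $(i,j)$.

**Drivers.** The column above has one driver of budget $B$ for each value $z$. Her *range* is the set of units strictly between $L_z$ and $U_z$. Her path starts with the last unit of her range. It ends with the edge $(v,z,j)$ in the zone of the $\eta$-district of $a$.

Number all units from left to right. Unit $h$ has capacity $3^h$, and zone edges get the capacity of the last unit. A driver with range $[h,h']$ has demand $3^{h'}-3^{h-1}$. The instance can be built in time $2^{O(\epsilon N)}N^{O(1)}$, where the constant in $O(\epsilon N)$ is absolute.

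▶ **Lemma 14.** *A set of drivers is feasible if and only if their ranges are pairwise disjoint.*

*Proof.* Suppose the ranges are disjoint. Then the demands on unit $h$ are the lengths of disjoint subintervals of $(0,3^h]$. The same argument applies to zone edges.

Suppose that two ranges $[h_1,h_1']$ and $[h_2,h_2']$ intersect, with $h_1'\le h_2'$. They lie in the same station, so both drivers use unit $h_2'$. The second leaves capacity $3^{h_2-1}$ there. The first needs at least $2\cdot3^{h_1'-1}>3^{h_2-1}$. ◀

In particular, at most one driver per column can be selected. Let $\Phi=k\Sigma W_0$, which is $W_0$ times the number of root towers.

### 3.3 Analysis

▶ **Lemma 15.** *If the Label Cover instance has value $1$, then $\mathrm{opt}\ge g\Phi/2$.*

*Proof.* Fix a labeling with score $1$ on all queries, and let $z_v$ be the value that it gives to group $v$. For each $t$-query, fix a full answer that agrees with it. Following these answers defines a root-to-leaf path in $H$ for each station. Whether $\eta$ lies on this path depends only on the queries of its proper ancestors, so it is the same throughout an $\eta$-district.

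If $\eta$ lies on the path, we price the zone of the district. We use only the edges $(v,z_v,j)$, and we make the price of the zone up to and including $(v,z_v,j)$ equal to $B(\eta,v,j)/2$. All other prices are $0$.

In each column of a node on its station's path, we select the driver with value $z_v$. The towers of the next node lie in $L_{z_v}$ and $U_{z_v}$, so the selected ranges are disjoint.

A selected driver of $\eta$ with budget $B$ pays $B/2$ in her own zone. Any other priced zone on her path belongs to a node $\eta'$ after $\eta$ in preorder, and to a district inside her $\eta$-district. Both nodes lie on the path of that district, so $\eta'$ is a descendant of $\eta$. Such a zone costs at most $B/\Delta$, and there are at most $Q\Sigma\le\Delta/2$ zones. So she pays between $B/2$ and $B$, and each root tower yields at least $gW_0/2$. ◀

▶ **Lemma 16.** *If the Label Cover instance has value at most $1/g$, then $\mathrm{opt}\le16\Phi$.*

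*Proof.* Fix a solution. For $0\le\alpha\le\beta$ and any set $\mathcal B$ of distinct powers of $2$, a geometric sum gives
$$\sum_{B\in\mathcal B:\,B\ge\alpha}\min\{1,\beta/B\}\le2+|\mathcal B\cap[\alpha,\beta)|.\tag{6}$$
We split the profit into five parts.

*Payments inside the driver's own station.* Fix a station. Let $o_f$ be the price from the start of its $f$-th root tower to the end of the station, and let $o_{k+1}=0$. A driver of tower $f$ pays between $o_{f+1}$ and $o_f$ inside the station. The selected drivers of this tower with any given budget have total budget at most $W_0$. By (6), the tower yields at most $W_0(2+|\mathcal B\cap[o_{f+1},o_f)|)$, where $\mathcal B$ is the set of all budgets. Since $|\mathcal B|\le k$, the sum over $f$ is at most $3kW_0$. So this part is at most $3\Phi$. From now on we count only payments outside the driver's station.

*Inactive nodes.* Call $\eta$ *active* at a station if one of its selected drivers there pays at least a $1/Q$ fraction of her budget outside the station. Inactive nodes yield at most $\Phi$ in total.

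Suppose that $\eta$ precedes $\eta'$ in preorder and is not its ancestor. Then $\eta$ also precedes $\eta'$ in postorder, so its budgets are smaller by a factor at least $\Delta>Q$. Outside the station, the path of each driver of $\eta$ contains the path of each driver of $\eta'$. So $\eta$ and $\eta'$ are not both active.

Hence the active nodes of a station lie on one root-to-leaf path $\eta_1,\dots,\eta_g$, which we fix. For $t<g$, call a selected driver of $\eta_t$ *matched* if her value is the one that $\eta_{t+1}$ gives to her position, and *mismatched* otherwise.

*The last node.* The drivers of $\eta_g$ yield at most $\Phi$.

*Mismatched drivers.* Fix a root tower. Call a column of $\eta_t$ *free* if it does not lie in the range of a mismatched driver of $\eta_1,\dots,\eta_{t-1}$. Let $\omega_t$ be the total budget of the free columns of $\eta_t$. Let $\chi_t$ be the total budget of the mismatched drivers of $\eta_t$.

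By Lemma 14, these drivers belong to distinct free columns. The range of a driver with value $z'\ne z$ covers exactly one of $L_z$ and $U_z$. Therefore $\omega_{t+1}=\omega_t-\chi_t/2$. Since $\omega_1=W_0$ and $\omega_g\ge0$, we get $\sum_t\chi_t\le2W_0$. So this part is at most $2\Phi$.

*Matched drivers.* Consider a zone of a node $\eta$ of depth $t$. Let $\alpha_{v,z}$ be the price of the zone before the edge $(v,z,1)$. Let $\beta_{v,z}$ be its price up to and including the edge $(v,z,g)$. Define
$$\pi_v(z)=\tfrac1g\,\big|\{j:\alpha_{v,z}\le B(\eta,v,j)<\beta_{v,z}\}\big|.$$
Then $\sum_z\pi_v(z)\le1$. So the zone defines a random labeling in which group $v$ has value $z$ with probability at least $\pi_v(z)$. For a station $a$ of its district, let $Z_\eta(a)$ be the expected score of this labeling, averaged over the $g^2Q_t$ queries in $a_\eta$.

Suppose that $\eta=\eta_t$ at station $a$. Consider a position with group $v$, to which $\eta_{t+1}$ gives the value $z$. For each $j$, all matched drivers for this position and $j$ pay the same fraction of their budget outside the station. We sum these fractions over $j$. The stretch between the station and the zone has the same price for all $j$, so it contributes at most $2$ by (6). The zone contributes at most $2+g\pi_v(z)$, again by (6). Summing over the positions, the matched drivers of $\eta_t$ yield at most $W_0(4/g+Z_{\eta_t}(a))$ per root tower.

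Now let $a$ be a uniformly random station. Its $\eta$-district is determined by the nodes before $\eta$, and so it is independent of $a_\eta$. Given the district, $Z_\eta(a)$ is an average of $g^2Q_t$ independent variables in $[0,1]$ with mean at most $4/g$. Thus
$$\mathbb E\big[((Z_\eta-4/g)^+)^2\big]\le\frac1{g^2Q_t}.$$
By (5), the maximum of $Z_\eta$ over the $Q_t$ nodes of depth $t$ has expectation at most $5/g$. Summing over $t$, the matched drivers yield at most $g(4/g+5/g)\Phi=9\Phi$.

The five parts add up to at most $(3+1+1+2+9)\Phi=16\Phi$. ◀

*Proof of Theorem 3.* Suppose that a polynomial-time algorithm has expected profit at least $\mathrm{opt}/\rho$ for a constant $\rho$. Then its profit is at least $\mathrm{opt}/(2\rho)$ with probability at least $1/(2\rho)$.

Choose $g>64\rho$, and let $q$ and $c$ be given by Hypothesis 2 for $\delta=1/g$. We run the algorithm $O(\rho)$ times and accept if some run has profit above $16\Phi$. By Lemmas 15 and 16, this distinguishes the two cases with probability at least $2/3$. The running time is $2^{O(\epsilon N)}N^{O(1)}$, which is $O(2^{cN})$ for small enough $\epsilon$. This contradicts Hypothesis 2. ◀
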